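# Fast Low-Rank Matrix Estimation with an Optimal Number of Gradient–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $p\times p$ matrix of rank $k$ from a loss function with restricted condition number $\kappa$. The MAPLE algorithm of Soltani and Hegde reaches accuracy $\varepsilon$ after $O(\kappa^6k\log p\,\log(1/\varepsilon))$ products of a gradient with a vector. We give an algorithm that needs only
$$O\big(\kappa k\log p+\sqrt\kappa\,k\log(1/\varepsilon)\big)$$
products when $\kappa$ and $\log(1/\varepsilon)$ are polynomial in $p$. It uses $O(p^2)$ further arithmetic per product. It starts from zero, tolerates unknown noise, returns a matrix of rank at most $k$, and has no dependence on the spectrum of the target. Over a wide range of dimensions, we prove a matching lower bound for all randomized algorithms that query gradients at points of rank $O(\kappa k)$.

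## 1 Introduction

Our starting point is the rank-constrained problem
$$\min_L\ F(L)\qquad\text{s.t.}\qquad \operatorname{rank}(L)\le k, \tag{1}$$
where $F:\mathbb R^{p\times p}\to\mathbb R$ is $m$-strongly convex and $M$-smooth on low-rank matrices. Put $\kappa=M/m$. The aim is to recover a target $L^*$ of rank at most $k$, up to a statistical error determined by $\nabla F(L^*)$.

Fast methods for (1) use Krylov or power iterations in place of a full singular value decomposition (SVD). They therefore access the loss through *products* $\nabla F(L)v$ and $\nabla F(L)^\top u$. For a dense gradient, each product takes $O(p^2)$ time.

The main theorem of Soltani and Hegde [1] shows that gradient descent with an approximate projection to rank $r\asymp\kappa^4k$ converges linearly, whatever the condition number of $L^*$. Its contraction factor calls for order $\kappa^2\log(1/\varepsilon)$ iterations, each using $O(r\log p)$ products. Other methods have smaller powers of $\kappa$, but they also search for singular vectors in every iteration, so the cost of searching is multiplied by $\log(1/\varepsilon)$. We show that the two costs can be added, and we determine both.

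### 1.1 Our contributions

***Additive cost.*** Our algorithm uses $O(\kappa k\log p+\sqrt\kappa\,k\log(1/\varepsilon))$ products (Theorem 3). Even for constant $\kappa$, this replaces $\log p\cdot\log(1/\varepsilon)$ by $\log p+\log(1/\varepsilon)$.

***Optimality.*** Both terms are necessary, including the logarithms, even for convex losses without noise (Theorem 4).

***Weaker assumptions.*** Curvature is needed only up to rank $O(\kappa k)$. The statistical error involves only $k$ singular values of $\nabla F(L^*)$.

### 1.2 Techniques

The algorithm runs in stages with a threshold $\tau$ that halves each time. A stage takes $O(\sqrt\kappa)$ accelerated steps. The part of a step that is tangent to the current estimate costs $2k$ products. The normal part is approximated by removing rank-one pieces until the remainder has small spectral norm.

The number of pieces is controlled by the nuclear norm of the normal component of $L^*$. A singular value far below $\tau$ contributes little to this norm. One far above $\tau$ also contributes little, because its singular vectors are already nearly known. The charges to each singular value form a geometric series, so $O(\kappa k)$ pieces suffice for the entire run. A reusable bound on the gradient norm eliminates most searches that would find nothing.

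For the lower bound, we hide $L^*$ in a spike of rank $\Theta(\kappa k)$ and hide that spike in Gaussian noise. The loss does not single out $L^*$ until a constant fraction of the spike has been found.

## 2 Prior Work

The first group of related methods is iterative thresholding. Jain, Tewari and Kar [2] analyze exact projection to rank $O(\kappa^2k)$. Liu and Barber [3] reduce the rank to $O(\kappa k)$ by shrinking the retained singular values. Axiotis and Sviridenko [4] obtain a linear dependence on $\kappa$ through adaptive regularization. For sparse least squares, Lin, Mirrokni and Woodruff [5] show that this dependence is necessary under a small-set expansion hypothesis.

The second group solves convex relaxations with low-rank updates. The block Frank–Wolfe method [6] has the smallest count of singular pairs among the earlier methods in Table 1. It assumes strong convexity on a whole nuclear-norm ball, and its cost per pair is polynomial in $1/\varepsilon$ or in $1/\sigma_{\min}(L^*)$. Garber [7] shows that methods limited to such weak proximal oracles cannot be accelerated in general.

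| Method | Curvature needed on | Gradient points | Singular pairs computed | Cost per pair |
|---|---|---|---|---|
| MAPLE [1] | rank $\kappa^4k$ | $\kappa^2\log\frac1\varepsilon$ | $\kappa^6k\log\frac1\varepsilon$ | $\log p$ products |
| Hard thresholding [2] | rank $\kappa^2k$ | $\kappa\log\frac1\varepsilon$ | $\kappa^3k\log\frac1\varepsilon$ | exact SVD |
| Liu–Barber [3] | rank $\kappa k$ | $\kappa\log\frac1\varepsilon$ | $\kappa^2k\log\frac1\varepsilon$ | exact SVD |
| Block Frank–Wolfe [6] | nuclear-norm ball | $\kappa\log\frac1\varepsilon$ | $\kappa k\log\frac1\varepsilon$ | depends on $\varepsilon$ or $L^*$ |
| **This paper** | rank $\kappa k$ | $\sqrt\kappa\log\frac1\varepsilon$ | $\kappa k$ | $\log p$ products |

*Table 1: Orders of growth without noise, ignoring factors of $\kappa$ inside logarithms. Our method also uses $2k$ products per gradient point.*

The third group consists of scaled factorized and Riemannian methods [8, 9]. Their steps need only $O(k)$ products, but the cited guarantees rely on a good initialization and, for matrix sensing, a small restricted isometry constant.

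Several of our ingredients are borrowed:

- The accelerated recursion is Nesterov's method in the form analyzed by Tseng [10].
- Lowering a threshold geometrically to keep iterates simple is the homotopy idea of [11, 12].
- Relaxing the penalty on directions already found comes from multi-stage convex relaxation [13].
- Tangent steps are combined with rank increases in [14].
- One-at-a-time deflation follows LazySVD [15], and our skipping rule is a form of safe screening [16].
- Lemma 8 extends a tangent-space estimate from [9].

On the lower-bound side, Simchowitz, El Alaoui and Recht [17] prove that finding $d$ leading eigenvectors takes $\Omega(d\log p)$ products. We adapt their spiked model and determinant potential. We also use the Wishart conditioning argument of Braverman et al. [18]. The bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for randomized solvers of one positive definite system is proved in [19].

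## 3 Algorithm and Analysis

### 3.1 Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Let $\|G\|_{(s)}=(\sum_{i\le s}\sigma_i(G)^2)^{1/2}$, which is the maximum of $\langle G,D\rangle$ over $D$ with rank at most $s$ and $\|D\|_F=1$.

**Definition 1.** A differentiable $F$ satisfies *restricted strong convexity and smoothness (RSC/RSS) of order $r$* if, for all $L,L'$ of rank at most $r$,
$$\tfrac m2\|L'-L\|_F^2\le F(L')-F(L)-\langle\nabla F(L),L'-L\rangle\le\tfrac M2\|L'-L\|_F^2 .$$

The inputs are $m,M,k$, a scale $R>0$, and $\varepsilon,\delta\in(0,\frac12]$. The algorithm is stated for $m=1$, which is achieved by dividing $F$ by $m$. Set
$$J=\lceil\log_2(2/\varepsilon)\rceil,\quad T=\lceil23\sqrt\kappa\rceil,\quad S=729T^2k+1,\quad \ell=\Big\lceil\log_2\frac{\sqrt p\,J(1+T+2S)}{\delta}\Big\rceil,$$
$$a_t=\frac t{2\kappa},\quad A_t=\sum_{i=1}^ta_i,\quad \tau_j=\frac{2^{-j}R}{\sqrt k},\quad\theta_j=\frac{\tau_j}{9T},\quad\lambda_j=\frac{\theta_j}{a_T}.$$

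We use two versions of the power method. Each draws a fresh uniform unit vector $\omega$ and computes $n_q=\|(B^\top B)^q\omega\|$ for $q=1,2,\dots$

- $\mathrm{Top}(B)$ returns $(B^\top B)^\ell\omega/n_\ell$, or $0$ if $n_\ell=0$.
- $\mathrm{Bound}(B,\lambda)$ returns $\gamma_q=(2^\ell n_q)^{1/(2q)}$ for the first $q$ such that $\gamma_q\le2^{-\ell/(2q)}\lambda$ or $q=\ell$.

The following operator replaces the approximate SVD.

> **$\mathrm{Peel}(B,\theta)$.** Put $B^1=B$. For $i=1,\dots,S$:
>
> 1. Let $v_i=\mathrm{Top}(B^i)$ and $\beta_i=\|B^iv_i\|$. If $\beta_i<2\theta$, leave the loop.
> 2. Otherwise *accept a piece*: $u_i=B^iv_i/\beta_i$, $\ w_i=(B^i)^\top u_i$, $\ B^{i+1}=B^i-u_iw_i^\top$.
>
> If $s$ pieces were accepted, return $Z=\sum_{i\le s}u_i(w_i-\theta v_i)^\top$.

In stage $j$, let $\mathcal N(B)=(I-P)B(I-P')$, where $P$ and $P'$ project onto the column and row spaces of the current estimate $L_j$. The tangent part $B-\mathcal N(B)$ has rank at most $2k$ and is obtained from $2k$ products with $B$.

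> **Algorithm 1.** Put $L_0=0$. For $j=0,\dots,J-1$:
>
> 1. If $j=0$ or $\gamma+\kappa\|L_j-\bar X\|_F>\lambda_j$, *refresh*: set $\bar X=L_j$ and $\gamma=\mathrm{Bound}(\nabla F(L_j),\lambda_j)$.
> 2. Put $Y_0=Z_0=L_j$. For $t=1,\dots,T$:
>    - Let $X_t=(A_{t-1}Y_{t-1}+a_tZ_{t-1})/A_t$ and, implicitly, $B_t=Z_{t-1}-a_t\nabla F(X_t)$.
>    - If $\mathcal N(Z_{t-1})=0$ and $\gamma+\kappa\|X_t-\bar X\|_F\le4\lambda_j$, *skip*: set $Z_t=B_t-\mathcal N(B_t)$.
>    - Otherwise set $Z_t=B_t-\mathcal N(B_t)+\mathrm{Peel}(\mathcal N(B_t),\theta_j)$.
>    - Let $Y_t=(A_{t-1}Y_{t-1}+a_tZ_t)/A_t$.
> 3. Let $L_{j+1}$ be a best rank-$k$ approximation of $Y_T$.
>
> Return $L_J$. Stop early and return $L_j$ if, during stage $j$:
>
> - (a) after a call to Peel, the stage has accepted at least $S$ pieces;
> - (b) the total number of products is about to exceed $Q_{\max}=C_1k(\kappa\ell+\sqrt\kappa J)$; or
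> - (c) $\|L_{j+1}-L_j\|_F>3\cdot2^{-j}R$.

Here $C_1$ is a sufficiently large absolute constant. The stopping rules come into play only once the noise level is reached.

Our structural lemma takes the place of the near non-expansiveness lemma of [1].

**Lemma 2.** *Suppose every call to* Top *inside* $\mathrm{Peel}(B,\theta)$ *gives $\beta_i\ge\frac12\|B^i\|_2$. Then every $N$ with $\|N\|_*\le\theta S/3$ satisfies*
$$\langle B-Z,\,N-Z\rangle\le4\theta\|N\|_*-\frac{\theta^2}2s-\frac\theta8\|Z\|_* .$$

Each accepted piece thus lowers a potential by a fixed amount, although singular values are estimated only within a factor of two. This leads to the main theorem. All proofs are in the appendix.

**Theorem 3 (Upper bound).** *Let $F$ satisfy RSC/RSS of order $r=2k+2S=O(\kappa k)$. Let $L^*$ be any matrix of rank at most $k$, put $\xi=\|\nabla F(L^*)\|_{(k)}/m$, and suppose $\|L^*\|_F\le R+\xi$. With probability at least $1-\delta$, Algorithm 1 returns $\widehat L$ of rank at most $k$ with*
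$$\|\widehat L-L^*\|_F\le\varepsilon R+C\xi,$$
*where $C$ is absolute. It uses at most*
$$Q_{\max}=O\Big(\kappa k\log\frac{p\kappa J}{\delta}+\sqrt\kappa\,k\log\frac1\varepsilon\Big)$$
*products, taken at $O(\sqrt\kappa\log(1/\varepsilon))$ points of rank at most $r$, and $O(p^2Q_{\max})$ other arithmetic operations.*

As usual, we charge $O(n^3)$ operations for the SVD of an $n\times n$ matrix. This is used only for the core of $Y_T$ in step 3.

Prior knowledge of $R$ is unnecessary. RSC gives $m\|L^*\|_F^2\le\langle\nabla F(L^*)-\nabla F(0),L^*\rangle$, so every $R\ge\sqrt k\|\nabla F(0)\|_2/m$ is admissible. One call to Top finds such a value within a factor of two.

**Theorem 4 (Lower bound).** *For every $C_0\ge1$ there are $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $\varepsilon\le\frac14$, $k\le r\le C_0\kappa k$, and*
$$p\ge\max\{(\kappa k)^3,\ \sqrt\kappa\,k\log(1/\varepsilon)\},\qquad\log\log p\le(\kappa k)^{1/3}.$$
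*Consider a randomized algorithm that is given $m$, $M=\kappa m$, $k$ and $R$, and makes at most $Q$ products at points of rank at most $r$. Suppose it achieves $\|\widehat L-L^*\|_F\le\varepsilon R$ with probability at least $\frac23$ whenever $F$ is convex, satisfies RSC/RSS of order $r$, and has a global minimizer $L^*$ of rank $k$ with $\|L^*\|_F\le R$. Then*
$$Q\ge c\big(\kappa k\log p+\sqrt\kappa\,k\log(1/\varepsilon)\big).$$

### 3.2 Discussion: Main Results and Novelty

Take $\delta=\frac13$ and the value of $r$ from Theorem 3. In the range of Theorem 4 we have $\ell=O(\log p)$, so the number of products needed is
$$\Theta\big(\kappa k\log p+\sqrt\kappa\,k\log(1/\varepsilon)\big).$$
To our knowledge, neither the upper bound nor the lower bound $\Omega(\kappa k\log p)$ appears in earlier work. Together they show that acceleration reduces the cost of refining an estimate, while the cost of locating its singular spaces stays linear in $\kappa$.

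A warm start followed by a local method would not give Theorem 3 directly. The singular values of $L^*$ may be spread over all scales between $\varepsilon R$ and $R$, so new directions can be needed in any stage.

The results have limits. Our constants are large, and we report no experiments. Like the theorem of [1], Theorem 3 bounds the distance to $L^*$, whereas [2–4] bound objective values. Theorem 4 concerns products in the stated range of $p$. It does not bound arithmetic time or cover other kinds of access to $F$.

## 4 Application: Nonlinear Affine Rank Minimization

The first application in [1] has observations $y=g(\mathcal A(L^*))+e\in\mathbb R^n$, where $\mathcal A$ is linear and $0<\mu_1\le g'\le\mu_2$. The loss is $F(L)=\frac1n\sum_i[\Omega(\mathcal A(L)_i)-y_i\mathcal A(L)_i]$ with $\Omega'=g$.

**Corollary 5.** *Let $\kappa=3\mu_2/\mu_1$ and $R\ge\|L^*\|_F$, and take $r$ from Theorem 3. Suppose $\frac12\|D\|_F^2\le\frac1n\|\mathcal A(D)\|^2\le\frac32\|D\|_F^2$ whenever $\operatorname{rank}D\le2r$, and that a gradient takes $O(p^2\log p)$ time. With probability at least $1-\delta$, Algorithm 1 has error at most $\varepsilon R+O(\|e\|/(\mu_1\sqrt n))$. Its running time is*
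$$O\big(p^2[\kappa k\ell+\sqrt\kappa\,(k+\log p)\log(1/\varepsilon)]\big).$$

*Proof.* Taylor's formula gives RSC/RSS with $m=\mu_1/2$ and $M=3\mu_2/2$. Since $\nabla F(L^*)=-\frac1n\mathcal A^*(e)$, Cauchy–Schwarz gives $\|\nabla F(L^*)\|_{(k)}\le\sqrt{3/(2n)}\,\|e\|$. Apply Theorem 3. ∎

The corresponding time for MAPLE is $O(p^2\kappa^6k\log p\log(1/\varepsilon))$.

## Appendix: Proofs

### A.1 Proofs of Lemma 2 and Theorem 3

Throughout, $m=1$, and $\sigma_i$ denotes the nonzero singular values of $L^*$. The parameters satisfy
$$\kappa a_t^2\le A_t,\qquad128\le A_T\le150,\qquad Ta_T\le288. \tag{2}$$

**Proof of Lemma 2.** We have $B^{i+1}=(I-u_iu_i^\top)B^i$ and $B^{i+1}v_i=0$. The vectors $u_i$ and $v_i$ lie in the column and row spaces of $B^i$. Hence the $u_i$ are orthonormal, the $v_i$ are orthonormal, $u_i^\top B^{s+1}=0$ and $B^{s+1}v_i=0$. The column and row spaces of $Z$ lie in those of $B$.

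The residual $E=B-Z=B^{s+1}+\theta\sum_iu_iv_i^\top$ satisfies $\|E\|_2\le\max\{\|B^{s+1}\|_2,\theta\}$. Since $w_i^\top v_i=\beta_i\ge2\theta$, we have $\|w_i-\theta v_i\|\le\|w_i\|\le2\beta_i$, so $\|Z\|_*\le2\sum_i\beta_i$. Therefore
$$\langle E,Z\rangle=\theta\sum_{i\le s}(\beta_i-\theta)\ge\frac\theta8\|Z\|_*+\frac{\theta^2}2s+\frac{3\theta}4\sum_{i\le s}(\beta_i-2\theta). \tag{3}$$

If $s<S$, then $\|B^{s+1}\|_2\le2\beta_{s+1}<4\theta$. Thus $\langle E,N\rangle\le4\theta\|N\|_*$, and the claim follows.

If $s=S$, let $\beta=\min_i\beta_i$. The norms $\|B^i\|_2$ are nonincreasing, so $\|E\|_2\le2\beta$ and
$$\langle E,N\rangle\le4\theta\|N\|_*+\tfrac23\theta S(\beta-2\theta).$$
The last term of (3) covers the excess. ∎

**Lemma 6.** *With probability at least $1-\delta$, all calls in Algorithm 1 behave as follows.*

1. *$v=\mathrm{Top}(B)$ satisfies $\|Bv\|\ge\frac12\|B\|_2$.*
2. *$\gamma=\mathrm{Bound}(B,\lambda)$ satisfies $\gamma\ge\|B\|_2$. If $\|B\|_2\le2^{-h}\lambda$ with $h\ge1$, the call uses at most $2\lceil\ell/h\rceil$ products and $\gamma\le2^{-h/2}\lambda$.*

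*Proof.* Rule (a) allows at most $J(1+T+2S)$ calls. In each, the inner product of $\omega$ with a fixed top right singular vector has magnitude at least $2^{-\ell}$, except with probability $\sqrt p\,2^{-\ell}$. By a union bound, with probability at least $1-\delta$ every call has
$$2^{-\ell}\|B\|_2^{2q}\le n_q\le\|B\|_2^{2q}\quad\text{for all }q.$$
The case $B=0$ is trivial. Otherwise the moments $\mu_i=\omega^\top(B^\top B)^i\omega$ are positive and log-convex, so
$$\|Bv\|^2=\mu_{2\ell+1}/\mu_{2\ell}\ge\mu_{2\ell}^{1/(2\ell)}\ge\tfrac12\|B\|_2^2 .$$
Also $\|B\|_2\le\gamma_q\le2^{\ell/(2q)}\|B\|_2$. If $\|B\|_2\le2^{-h}\lambda$, the stopping inequality holds once $q\ge\ell/h$. When it holds, multiplying the two upper bounds on $\gamma_q$ gives $\gamma_q^2\le\lambda\|B\|_2$. ∎

We work on this event for the rest of A.1.

**Lemma 7.** *If $X,X'$ have rank less than $r$, then $\|\nabla F(X)-\nabla F(X')\|_2\le\kappa\|X-X'\|_F$.*

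*Proof.* Let $D$ have rank one and unit norm. Bound $F(X-sD)$ below by RSC at $X'$ and above by RSS at $X$. Then apply RSS to the pair $X,X'$. This gives
$$s\langle\nabla F(X)-\nabla F(X'),D\rangle\le\tfrac\kappa2(\|X-X'\|_F^2+s^2).$$
Take $s=\|X-X'\|_F$. ∎

Write $e_j=\|L_j-L^*\|_F$.

**Lemma 8.** *In stage $j$, every $\tau>0$ satisfies $\|\mathcal N(L^*)\|_*\le e_j^2/\tau+\sum_{\sigma_i<\tau}\sigma_i$.*

*Proof.* Let $L^*=\sum_i\sigma_ix_iy_i^\top$ be an SVD. Then
$$\|\mathcal N(L^*)\|_*\le\sum_i\sigma_i\|(I-P)x_i\|\,\|(I-P')y_i\|.$$
By Cauchy–Schwarz, the terms with $\sigma_i\ge\tau$ total at most $\tau^{-1}\|(I-P)L^*\|_F\|L^*(I-P')\|_F\le e_j^2/\tau$. Each other term is at most $\sigma_i$. ∎

Let $c_0=21000$, and call stage $j\le J-1$ *regular* if $2^{-j}R\ge c_0\xi$. Define
$$\Psi_j=2e_j^2+\tau_j\sum_{\sigma_i<\tau_j}\sigma_i+1800\xi^2,\qquad\psi_j=\Psi_j/\tau_j^2 .$$
We ignore rule (b) for now, and show below that it does not apply in a regular stage.

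**Lemma 9.** *Let stage $j$ be regular with $\psi_j\le9k$. Let $s_t$ be the number of pieces accepted in its step $t$. Then rule (a) does not apply in this stage, and for all $t\le T$,*
$$\frac{A_t}2\|Y_t-L^*\|_F^2+\|Z_t-L^*\|_F^2+\theta_j^2\sum_{i\le t}s_i\le\Psi_j . \tag{4}$$

*Proof.* Write $\theta=\theta_j$ and $N=\mathcal N(L^*)$. Lemma 8 gives $\|N\|_*\le\Psi_j/\tau_j\le81kT\theta\le\theta S/3$.

We use induction on $t$, the case $t=0$ being clear. Inequality (4) at $t-1$ gives $\sum_{i<t}s_i\le729T^2k<S$, and always $s_t\le S$. So all iterates through step $t$ have rank less than $r$.

The residual $E_t=B_t-Z_t$ lies in the range of the orthogonal projection $\mathcal N$. We claim that
$$\langle E_t,L^*-Z_t\rangle\le4\theta\|N\|_*-\tfrac{\theta^2}2s_t-\tfrac\theta8\|\mathcal N(Z_t)\|_* . \tag{5}$$
If Peel is called, this is Lemma 2. If it is skipped, then $s_t=0$ and $\mathcal N(Z_t)=0$, and Lemmas 6 and 7 give $\|E_t\|_2\le a_t\|\nabla F(X_t)\|_2\le4\theta$. So (5) holds in both cases.

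Note that $Y_t-X_t=(a_t/A_t)(Z_t-Z_{t-1})$. Apply RSS from $X_t$ to $Y_t$, and RSC from $X_t$ to $Y_{t-1}$ and to $L^*$. With (2), this gives
$$A_tF(Y_t)\le A_{t-1}F(Y_{t-1})+a_tF(L^*)+a_t\langle\nabla F(X_t),Z_t-L^*\rangle+\tfrac12\|Z_t-Z_{t-1}\|_F^2 .$$
Because $a_t\nabla F(X_t)=Z_{t-1}-Z_t-E_t$, the last two terms equal
$$\tfrac12\|Z_{t-1}-L^*\|_F^2-\tfrac12\|Z_t-L^*\|_F^2+\langle E_t,L^*-Z_t\rangle .$$
Summing over steps and using (5),
$$A_t[F(Y_t)-F(L^*)]+\tfrac12\|Z_t-L^*\|_F^2+\sum_{i=1}^t\Big(\tfrac{\theta^2}2s_i+\tfrac\theta8\|\mathcal N(Z_i)\|_*\Big)\le\tfrac12e_j^2+4\theta T\|N\|_* . \tag{6}$$

Let $D=Y_t-L^*$. Splitting $\nabla F(L^*)$ after its $k$th singular value gives
$$|\langle\nabla F(L^*),D\rangle|\le\xi\|D\|_F+\xi\|D\|_*/\sqrt k.$$
Also $\|D\|_*\le\sqrt{2k}\|D\|_F+\|N\|_*+\|\mathcal N(Y_t)\|_*$. By RSC and $(1+\sqrt2)^2\le6$,
$$F(Y_t)-F(L^*)\ge\tfrac14\|D\|_F^2-6\xi^2-\frac\xi{\sqrt k}\big(\|N\|_*+\|\mathcal N(Y_t)\|_*\big).$$
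Regularity and (2) give $a_T\xi/\sqrt k\le9Ta_T\theta/c_0\le\theta/8$. Since $A_tY_t=\sum_{i=1}^ta_iZ_i$, the nuclear norms on the left of (6) absorb the term with $\mathcal N(Y_t)$.

After doubling, the left side of (4) is at most $e_j^2+9\theta T\|N\|_*+12A_T\xi^2$. This is at most $\Psi_j$ by Lemma 8 and (2). Finally, (4) gives $\sum_{i\le t}s_i<S$. ∎

**Proof of Theorem 3.** If no stage is regular, rule (c) gives $\|\widehat L\|_F\le6R$, and the error is at most $7R+\xi\le8c_0\xi$. Otherwise let the regular stages be $0,\dots,j^*$.

*Step 1: summing over stages.* Whenever Lemma 9 applies,
$$e_{j+1}^2\le4\|Y_T-L^*\|_F^2\le\Psi_j/16.$$
Hence
$$\psi_0\le2.1k+b_0,\qquad\psi_{j+1}\le\tfrac12\psi_j+b_{j+1},\qquad b_j:=\sum_{\sigma_i<\tau_j}\frac{\sigma_i}{\tau_j}+\frac{1800\xi^2}{\tau_j^2}. \tag{7}$$
Extend $\tau_j$ to all $j\in\mathbb Z$, and let $j_i$ be the largest integer with $\sigma_i<\tau_{j_i}$. Then $\sigma_i$ contributes at most $2^{j-j_i}$ to $b_j$ for $j\le j_i$, and nothing afterwards. The noise term is at most $0.01k\,2^{j-j^*}$ for $j\le j^*$. Thus $\sum_{j=0}^{j^*}b_j\le2.02k$.

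By induction and (7), every partial sum of the $\psi_j$ up to $j^*$ is at most $2(2.1+2.02)k$. So Lemma 9 applies in all regular stages, and
$$\sum_{j=0}^{j^*}\psi_j\le9k,\qquad e_j\le\tfrac32\,2^{-j}R\quad(j\le j^*+1). \tag{8}$$
In particular, rule (c) does not apply in a regular stage. By (4) and (8), the regular stages accept at most $729T^2k$ pieces in total. These cost $O(\kappa k\ell)$ products. The tangent parts cost at most $2kTJ$ products.

*Step 2: refreshes and unsuccessful searches.* Add $k$ copies of $0$ and $k$ copies of $j^*$ to the list $(j_i)$, which then has at most $3k$ entries. Unroll (7), using $\sum_{l\le\min(j,n)}2^{l-j}2^{l-n}=\frac43\,2^{-|j-n|}$. For regular $j$ this gives
$$\psi_j\le W_j:=3\sum_i2^{-|j-j_i|}.$$
For $j\in\mathbb Z$, define $h_j$ by $2^{-h_j}=5184\kappa\sqrt{W_j}$. Then $|h_{j+1}-h_j|\le\frac12$.

Each $X_t$, including $X_1=L_j$, is a convex combination of $Z_0,\dots,Z_{t-1}$. By (4) and $\tau_j\le2592\lambda_j$, a regular stage satisfies
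$$\|\nabla F(L^*)\|_2+\kappa\|X_t-L^*\|_F\le2\kappa\sqrt{\Psi_j}\le2^{-h_j}\lambda_j . \tag{9}$$

We next show that, for $H\ge8$,
$$\#\{j\in\mathbb Z:h_j\le H\}=O(kH\log2\kappa). \tag{10}$$
Put $H'=2H+\log_2(3\cdot5184^2\kappa^2)$. If $h_j\le H$, then $\sum_i2^{-|j-j_i|}\ge2^{-H'}$. Subadditivity of $x^{1/H'}$ then gives $\sum_i2^{-|j-j_i|/H'}\ge\frac12$. The left side sums over $j\in\mathbb Z$ to $O(kH')$, which proves (10).

A stage has at most one refresh and $T$ unsuccessful calls to Top. By (10), those in stages with $h_j<8$ cost $O(kT\ell\log2\kappa)=O(\kappa k\ell)$ products.

Now let stage $j$ be regular with $h=h_j\ge8$. By (9) and Lemmas 6 and 7, a refresh costs $O(1+\ell/h)$ products and gives $\gamma\le2^{-h/2}\lambda_j$. With or without a refresh, step 1 ends with $\gamma+\kappa\|L_j-\bar X\|_F\le\lambda_j$. Since $\kappa\|X_t-L_j\|_F\le2^{1-h}\lambda_j$ and $\mathcal N(Z_0)=0$, every step of this stage skips Peel.

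Suppose this stage does refresh. For $1\le i\le h/4$ with $j+i$ regular, (9) gives
$$\gamma+\kappa\|L_{j+i}-L_j\|_F\le(2^{-h/2}+2^{-h})\lambda_j+2^{-h+i/2}\lambda_{j+i}\le3\cdot2^{i-h/2}\lambda_{j+i}<\lambda_{j+i}.$$
So none of these stages refreshes. For the regular refreshes with $h_j\in[H,2H)$, the integer intervals $[j,j+H/4]$ are therefore disjoint, and $h\le3H$ on each of them. By (10), there are $O(k\log2\kappa)$ such refreshes. Summing over $H=8,16,\dots$, their total cost is $O(J+k\ell\log2\kappa)$.

The regular stages thus use $O(\kappa k\ell+\sqrt\kappa\,kJ)$ products. For $C_1$ large enough, rule (b) does not interrupt them.

*Step 3: error and arithmetic.* If $j^*=J-1$, then (8) gives $e_J\le\varepsilon R$. Otherwise $R'=2^{-j^*-1}R<c_0\xi$. By rule (c), the later stages move the estimate by at most $6R'$, so the error is at most $7.5R'\le8c_0\xi$.

In every case, rules (a) and (b) enforce the stated bounds on rank and products. With dense iterates, a step takes $O(p^2(k+s_t))$ operations, plus $O(p^2)$ per product. The matrix $Y_T$ is an explicit sum of at most $n=2k+\sum_ts_t$ rank-one matrices. QR factorizations and an SVD of the core truncate it in $O(p^2n)$ operations. The total is $O(p^2Q_{\max})$. ∎

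### A.2 Proof of Theorem 4

Notation here is independent of A.1. Implicit constants may depend on $C_0$, and $\kappa_0$ is sufficiently large. We use random instances, so by averaging we may fix the algorithm's random bits. We need three standard facts.

- **(F1)** [20] With probability at least $1-2e^{-t^2/2}$, the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$.
- **(F2)** [21] For a standard Gaussian vector $z$ and an absolute $c'>0$,
$$\Pr(|z^\top Cz-\operatorname{tr}C|>t)\le2\exp\big(-c'\min\{t^2/\|C\|_F^2,\ t/\|C\|_2\}\big).$$
- **(F3)** [22, Theorem 3.2.10] Let $\Sigma$ be standard Wishart with $n$ degrees of freedom, and let $v$ be a unit vector. Then $\Sigma v=\chi v+\sqrt\chi\,z$, where $\chi\sim\chi^2_n$ and $z$ is standard Gaussian on $v^\perp$. The Schur complement $\Sigma-\Sigma vv^\top\Sigma/\chi$ is standard Wishart on $v^\perp$ with $n-1$ degrees of freedom. The variables $\chi$, $z$ and the Schur complement are independent.

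#### The term $\kappa k\log p$

Set
$$K=\kappa/75,\qquad\alpha=K^{-1/2},\qquad d=\lfloor Kk/256\rfloor\ge Kk/512\ge k,\qquad\nu=\big(82\sqrt{75C_0}\big)^{-1}.$$
Let $U,V\in\mathbb R^{p\times d}$ and $W\in\mathbb R^{p\times p}$ have independent $N(0,1/p)$ entries. Let $O=(o_1,\dots,o_k)$ be an independent uniform orthonormal frame in $\mathbb R^d$. Define
$$G=UV^\top+\nu W,\qquad L^*=UOO^\top V^\top,\qquad H=6G-L^* .$$

Let $\mathcal E$ be the event that $\|W\|_2\le3$ and that all singular values of $U$ and $V$ lie in $[0.99,1.01]$. By (F1), $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$, the $k$ nonzero singular values of $L^*$ lie in $[0.98,1.021]$. Moreover $\|V^\top VU^\top U-I\|_2\le0.05$ and $|\langle\nu W,L^*\rangle|\le0.05k$, so $|\langle G,L^*\rangle-k|\le0.1k$. It follows that
$$4.3k\le\langle H,L^*\rangle\le5.7k,\qquad\|H\|_{(5r)}\le8\sqrt d+41\nu\sqrt r\le\sqrt{Kk}. \tag{11}$$

Decompose any matrix orthogonally as $L=xL^*/\|L^*\|_F+L_\perp$. Define
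$$\varrho=\sqrt{\|L_\perp\|_F^2+\alpha^2x^2},\qquad g=x-\alpha\varrho,\qquad q(L)=\tfrac{K+1}2\|L\|_F^2-\tfrac K2(g_+)^2,$$
$$f(L)=q(L)-\langle H,L\rangle+2k,\qquad F(L)=\tfrac12\|L-L^*\|_F^2+\phi(f(L)),$$
where $\phi(0)=0$ and $\phi'(s)=\min\{1,s_+/k\}$. Call $L$ *blind* if $\operatorname{rank}L\le r$ and $x\le\frac\alpha2\|L\|_F$.

**Lemma 10.** *On $\mathcal E$, the function $F$ is convex, is minimized at $L^*$, and satisfies RSC/RSS of order $r$ with $m=1$ and $M=\kappa$. At every blind $L$,*
$$\nabla F(L)=(K+2)L-6G. \tag{12}$$

*Proof.* The function $q$ is $C^1$. Where $g>0$, we have $g\le x\le\varrho/\alpha$, $\ \|\nabla g\|_F^2\le1+\alpha^2$, and $0\preceq\nabla^2\varrho\preceq I/\varrho$. On this set,
$$\nabla^2q=(K+1)I-K\,\nabla g\otimes\nabla g+K\alpha g\,\nabla^2\varrho$$
lies between $0$ and $(2K+1)I$. Elsewhere $q=\frac{K+1}2\|L\|_F^2$. Since $g$ is concave, $\{g>0\}$ meets each line in an interval. Hence $q$ and $f$ are convex and $(2K+1)$-smooth, and $F$ is 1-strongly convex.

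We have $q(L^*)\le\frac32\|L^*\|_F^2\le1.6k$. By (11), $f(L^*)<0$, so $\nabla F(L^*)=0$.

Since $g_+\le|x|$, we have $q\ge\frac12x^2+\frac K2\|L_\perp\|_F^2$. If $\operatorname{rank}L\le4r$, then $\operatorname{rank}L_\perp\le5r$, and (11) gives
$$f(L)\ge\tfrac12x^2-6\sqrt k|x|+\tfrac K2\|L_\perp\|_F^2-\sqrt{Kk}\|L_\perp\|_F+2k\ge-17k .$$
Take a point $L$ on a segment between matrices of rank at most $r$, and let $D$ be the unit direction of the segment. The bound $f\ge-17k$ holds on the whole line. If $f(L)\le k$, smoothness therefore gives $\langle\nabla f(L),D\rangle^2\le36(2K+1)k$. If $f(L)>k$, then $\phi''(f(L))=0$. So the second derivative of $F$ along the segment is at most $1+37(2K+1)\le\kappa$ almost everywhere. This proves RSS.

At a blind $L$ we have $g\le0$. Hence $\nabla q=(K+1)L$ and
$$f(L)\ge\tfrac K2\|L\|_F^2-\sqrt{Kk}\|L\|_F+2k>k.$$
Thus $\phi'(f(L))=1$, which gives (12). ∎

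**Lemma 11.** *Suppose an algorithm makes $Q\le c\kappa k\log p$ products with $G$ or $G^\top$ and then outputs an orthogonal projection $\Pi$ of rank at most $(Q+1)r$. If $c$ is small enough, then with probability at least $0.95$, the event $\mathcal E$ holds and $\|\Pi U\|_F\le\sqrt d/125$.*

*Proof.* We may assume that the right queries are orthonormal, and likewise the left queries. Collect them as the columns of $X$ and $Y$. In addition to $GX$ and $Y^\top G$, reveal $V_1=X^\top V$ and $U_1=Y^\top U$. Put
$$\Gamma=U_1^\top U_1+V_1^\top V_1,\qquad\Delta=d/p,\qquad\Phi=\log\det(I+\Gamma/\Delta).$$

Each query is determined by earlier answers. By induction, the posterior is therefore the same as if the realized queries had been fixed in advance. Given $U_1$ and $V_1$, the only observation involving $(I-YY^\top)U$ is
$$(I-YY^\top)GX=(I-YY^\top)(UV_1^\top+\nu WX),$$
whose noise is independent of the other observed blocks. Gaussian regression, row by row, gives
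$$U=YU_1+\bar U+\Xi,\qquad\bar U=(I-YY^\top)GXV_1(\nu^2I+V_1^\top V_1)^{-1}.$$
Conditionally on the transcript, $\Xi$ is centered and $\mathbb E[\Xi^\top yy^\top\Xi]\preceq I/p$ for every unit $y$. Also,
$$\bar U^\top\bar U\preceq\nu^{-4}\|G\|_2^2\,\Gamma. \tag{13}$$

A new left query $y\perp Y$ increases $\Phi$ by at most $y^\top U(\Delta I+\Gamma)^{-1}U^\top y$. By (13) and (F1), the expectation of this increase is at most
$$\nu^{-4}\,\mathbb E\|G\|_2^2+d/(p\Delta)=O(1).$$
Right queries are symmetric. So at the end $\mathbb E\Phi=O(Q)$.

On $\mathcal E$ we have $\|\Gamma\|_2\le3$. Each eigenvalue of $\Gamma$ above $\sqrt\Delta$ contributes at least $\frac12\log(1/\Delta)\ge\frac13\log p$ to $\Phi$. Hence
$$\operatorname{tr}\Gamma\le d\sqrt\Delta+9\Phi/\log p.$$
By (13), $\|\Pi U\|_F^2=O(\operatorname{tr}\Gamma+\|\Pi\Xi\|_F^2)$ on $\mathcal E$. Furthermore $\mathbb E\|\Pi\Xi\|_F^2\le(Q+1)rd/p$. By Markov's inequality, with probability at least $0.95$ the event $\mathcal E$ holds and
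$$\|\Pi U\|_F^2=O\Big(\frac Q{\log p}+d\sqrt\Delta+\frac{(Q+1)rd}p\Big)=d\cdot O\big(c+p^{-1/3}\log p\big).$$
Take $c$ small and $\kappa_0$ large. ∎

Now suppose $Q\le c\kappa k\log p$, and give the algorithm $m=1$ and $R=1.1\sqrt k$. Simulate it by answering every query with formula (12). This takes one product with $G$ or $G^\top$ per query and does not involve $O$.

Let $L_1,\dots,L_Q$ be the simulated query points, and let $L_{Q+1}$ be a best rank-$k$ approximation of the output. Let $\Pi$ project onto the sum of their column spaces. The zero matrix is blind, so consider $L_i\ne0$ and put $C_i=U^\top L_iV/\|L_i\|_F$. On the event of Lemma 11,
$$\|C_i\|_F\le1.03,\qquad|\operatorname{tr}C_i|\le1.01\|\Pi U\|_F\le\sqrt d/120.$$

Condition on $U,V,W$. Each $o_l$ is distributed as $z/\|z\|$ for a standard Gaussian $z$. Applying (F2) to $I$ and to $C_i-(\operatorname{tr}C_i/d)I$ gives
$$\Pr\big(o_l^\top C_io_l>1/(60\sqrt d)\big)\le4e^{-\Omega(\sqrt d)}.$$
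Since $\log\log p\le(\kappa k)^{1/3}$, a union bound over the $k(Q+1)$ pairs costs at most $0.01$. So with probability at least $0.9$, the event $\mathcal E$ holds and, for all $i$,
$$\langle L_i,L^*\rangle=\|L_i\|_F\sum_lo_l^\top C_io_l\le\frac{k\|L_i\|_F}{60\sqrt d}\le\frac\alpha2\|L_i\|_F\|L^*\|_F .$$

All the $L_i$ are then blind. By Lemma 10 and induction, the simulation coincides with the true run. Blindness of $L_{Q+1}$ gives $\|L_{Q+1}-L^*\|_F\ge0.9\sqrt k$. Truncation at most doubles the error, so $\|\widehat L-L^*\|_F\ge0.45\sqrt k>R/4$. This contradicts the success probability. Hence
$$Q=\Omega(\kappa k\log p). \tag{14}$$

#### The term $\sqrt\kappa\,k\log(1/\varepsilon)$

We may assume $Q+k\le p/2$, since otherwise the hypothesis on $p$ already gives the bound.

Let $\eta=6/\sqrt\kappa$, and let $\Sigma$ be $p\times p$ standard Wishart with $n=\lceil(1+\eta)^2p\rceil$ degrees of freedom. By (F1), with probability at least $0.9$ its spectrum lies in $[m,M]=[9p/\kappa,9p]$. Let $B$ consist of the first $k$ columns of the identity, and take
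$$F(L)=\tfrac12\langle L,\Sigma L\rangle-\langle BB^\top,L\rangle,\qquad L^*=\Sigma^{-1}BB^\top,\qquad R=\sqrt k/m .$$

Each gradient product can be simulated with one product with $\Sigma$. Append the $k$ columns of $\widehat LB$ as further queries. We may assume that all $t_1=Q+k$ queries are orthonormal. Let $V_t$ hold the first $t$ of them, and define
$$B_t=B-\Sigma V_t(V_t^\top\Sigma V_t)^{-1}V_t^\top B,\qquad D_t=\det(B_t^\top B_t).$$
Thus $B_t$ is the residual of the best approximation to $\Sigma^{-1}B$, in the $\Sigma$-norm, from the range of $V_t$. On a valid instance, success implies $\|B_{t_1}\|_F\le M\varepsilon R=\kappa\varepsilon\sqrt k$. By the AM–GM inequality,
$$\Pr\big(D_{t_1}\le(\kappa\varepsilon)^{2k}\big)\ge0.6. \tag{15}$$

By (F3) and induction, given the first $t$ answers, the Schur complement of $\Sigma$ on $V_t^\perp$ is standard Wishart with $n-t$ degrees of freedom. For the next query $v$, one step of Gaussian elimination gives
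$$B_{t+1}=B_t-(v+z/\sqrt\chi)\,v^\top B_t,$$
where $\chi\sim\chi^2_{n-t}$ and $z$ is an independent standard Gaussian on $V_{t+1}^\perp$.

The ratio $D_{t+1}/D_t$ is unchanged if $B_t$ is multiplied on the right by an invertible matrix. So assume that $B_t^\top B_t=I$ and $B_t^\top v=(\rho,0,\dots,0)^\top$ with $0\le\rho\le1$. Only the first column changes. Projecting it away from the other columns gives
$$D_{t+1}/D_t=\|w-\rho z'/\sqrt\chi\|^2,\qquad\|w\|^2=1-\rho^2,$$
where $z'$ is standard Gaussian in a space of dimension $b=p-t-k$ that contains $w$.

A noncentral chi-square variable with $b>4$ degrees of freedom and noncentrality $\Lambda$ has inverse mean $\mathbb E[1/(b-2+2N)]$, where $N$ is Poisson with mean $\Lambda/2$. This is at most $1/(b-4+\Lambda)$, because
$$1=(b-4)\,\mathbb E\frac1{b-4+2N}+\Lambda\,\mathbb E\frac1{b-2+2N}.$$
Together with convexity of $1/x$, this gives
$$\mathbb E\Big[\frac{D_t}{D_{t+1}}\,\Big|\,\text{past},\chi\Big]\le\frac1{\rho^2(b-4)/\chi+1-\rho^2}\le\rho^2\frac\chi{b-4}+1-\rho^2 .$$
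The mean over $\chi$ is at most $(n-t)/(p-t-k-4)\le1+12\eta$. Here we used $n-p\le3\eta p$, $\ k+4\le\eta p$, and $p-t-k-4\ge p/3$.

Since $D_0=1$, we obtain $\mathbb E[1/D_{t_1}]\le e^{12\eta t_1}$. Comparing with (15),
$$Q+k\ge\frac{\sqrt\kappa\,k}{36}\log\frac1{2\kappa\varepsilon}.$$
By (14), $k+\sqrt\kappa\,k\log2\kappa=O(Q)$. Therefore $Q=\Omega(\sqrt\kappa\,k\log(1/\varepsilon))$, which together with (14) proves Theorem 4. ∎
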